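\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\setlist{nosep}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bE}{\mathbf E}
\title{Self-Sizing Without Rescanning:\\ Update Time and Interaction in Set Reconciliation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A self-sizing reconciliation protocol learns the size $d$ of the set difference only when synchronization starts, and must then produce a table of matching capacity. A replica with up to $n$ keys can build that table by scanning its set, or it can keep tables of all capacities current at a cost of $\Theta(\log n)$ per update. We show that the necessary update time is governed by the number of tables exchanged. We assume $O(\log n)$-bit keys, $\Theta(\log n)$-bit words and ideal hash functions, and we measure amortized expected time.

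If a single table is sent and is produced in time linear in its capacity, every cell-probe data structure needs update time $\Omega(\log n)$. Rateless IBLTs are therefore optimal among such schemes. With two tables, we give a word-RAM structure with update time $O(\sqrt{\log n})$. It synchronizes in expected time $O(d+1)$ with any desired constant error, using three messages including sizing. For every fixed number $r$ of table exchanges and sufficiently large polylogarithmic synchronization time per difference, we prove that the optimal cell-probe update time is $\Theta((\log n/\log\log n)^{1/r})$. This last result concerns protocols whose messages depend on the current sets and not on the update history. The data structure that computes the messages is unrestricted.
\end{abstract}

\section{Introduction}\label{sec:intro}
In set reconciliation, Alice and Bob hold sets $A$ and $B$ of at most $n$ keys and want to list $A\triangle B$ at a cost that depends only on $d=|A\triangle B|$. If a bound $U\ge d$ is fixed in advance, an Invertible Bloom Lookup Table (IBLT) solves the problem \cite{gm,eguv}. Each insertion or deletion changes $O(1)$ cells, and a synchronization takes $O(U)$ time.

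In applications $d$ ranges over many orders of magnitude, so no fixed bound is suitable. Self-sizing protocols \cite{wu-measure,wu-sign} first send a small table, read an estimate of $d$ from its counts, and then send a second table of the right capacity. The random-sign IBLT of Wu \cite{wu-sign} makes this estimate reliable without calibration. The second table, however, is obtained by encoding the whole set again, which takes time proportional to the set size even when $d$ is small.

The known ways to avoid this scan move the work to the updates. A replica can maintain an IBLT for each of $\log n$ capacities, a long prefix of a rateless IBLT \cite{riblt}, or a tree of sketches or fingerprints \cite{mt,meyer}. Each costs $\Theta(\log n)$ per update. We ask whether self-sizing can keep both constant update time and synchronization time near $d$, and if not, what the best update time is.

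The answer depends on interaction. A single table of capacity $U$ must be able to name any $U$ recent keys. It therefore needs $\Theta(\log n)$ bits about each of them, and this demand recurs at each of $\log n$ time scales. With two tables, the first need only locate the differences approximately, which takes a few bits per key. The second is read only at those locations, so one full-precision table can serve many values of $U$. Each further exchange allows one more level of such sharing, and we prove that no method does better.

\paragraph{Main results and contributions.}
Table~\ref{tab:results} summarizes the bounds. A \emph{phase} is a part of the protocol in which one party sends freely and the other sends only $O(U)$ bits.
\begin{itemize}
\item A structure that returns a one-way table for any requested capacity $U$ in time $\tau U$ needs update time $\Omega(\log n/\log2\tau)$, and this is tight (Theorem~\ref{thm:one}). The table may be any string and may depend on the update history.
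\item Two phases allow update time $O(\sqrt{\log n})$ and synchronization time $O(U)$ on the word RAM (Theorem~\ref{thm:two}). With sizing included, this takes three messages, as the protocol of \cite{wu-sign} does (Corollary~\ref{cor:self}).
\item For protocols whose messages are determined by the current sets and the shared randomness, $r$ phases and synchronization time $\tau U$ force update time $\Omega(3^{-r}(\log n/\log(\tau\log n))^{1/r})$ (Theorem~\ref{thm:lower}). For fixed $r$, this is tight in the cell-probe model once $\tau$ exceeds a fixed power of $\log n$ (Theorem~\ref{thm:upper}).
\end{itemize}
In particular, no such protocol with a bounded number of phases has both constant update time and synchronization time $Un^{o(1)}$. We know of no earlier scheme with sublogarithmic update time and $O(d+1)$ synchronization time for all $d$, and of no earlier cell-probe lower bound for this problem.

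\begin{table}[!htbp]
\centering
\caption{Amortized update time. All lower bounds hold in the cell-probe model. Those in the last two rows assume messages that do not depend on the update history.}\label{tab:results}
\small
\begin{tabular}{@{}lllll@{}}
\toprule
Tables & Sync time & Lower bound & Upper bound & Upper-bound model\\
\midrule
1 & $O(U)$ & $\Omega(\log n)$ & $O(\log n)$ (known) & word RAM\\
2 & $O(U)$ & $\Omega(\sqrt{\log n/\log\log n})$ & $O(\sqrt{\log n})$ & word RAM\\
fixed $r$ & $U\log^cn$ & $\Omega((\log n/\log\log n)^{1/r})$ & $O((\log n/\log\log n)^{1/r})$ & cell probe\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Structure of the paper.}
Section~\ref{sec:model} gives the model and settles the case of one table. Section~\ref{sec:two} presents the two-table structure. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds for $r$ phases. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and open cases. The two longest proofs are in the appendix.

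\section{Model and the update cost of one table}\label{sec:model}
We define protocols and their costs, state the accounting lemma used in both lower bounds, and apply it to one-way tables.

\subsection{Protocols and their implementations}
Logarithms are binary, $n$ is a large power of two, and $L=\log n$. Keys have $O(L)$ bits, and the universe contains $[n]$. Memory is initially zero and consists of words of $w=\Theta(L)$ bits with $w$-bit addresses. Operation sequences have length polynomial in $n$. In the cell-probe model, time counts only memory accesses, and nothing outside the memory survives between operations.

The parties share a random string $\omega$, drawn once, which supplies ideal hash functions. Evaluating a hash is free in the cell-probe model and takes unit time on the word RAM. A synchronization receives a power of two $U\le2n$ with $d\le U$. Giving this bound for free only strengthens the lower bounds, and Corollary~\ref{cor:self} removes it from the upper bound.

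\begin{definition}[$r$-phase protocol]\label{def:protocol}
For each $U$, the protocol is a two-party communication protocol on the inputs $A$ and $B$. Its transcript is a function of $(A,B,\omega)$. Whenever $d\le U$, a designated party outputs $A\triangle B$ with probability at least $2/3$. The transcript consists of $r$ consecutive phases, each with a prescribed sender. Within a phase, the sender may transmit any number of bits. The other party, the listener, transmits at most $FU$ bits, interleaved in any way. Here $F$ is a constant.
\end{definition}

Thus size estimates and acknowledgments do not count as phases. We call the sender's part of a phase a table, whatever it contains.

An \emph{implementation} maintains the two sets under insertions and deletions, and computes the prescribed transcript at each synchronization. Its memory may depend on the history in any way. It has \emph{costs $(t_u,\tau)$}, where $t_u,\tau\ge1$, if the following holds. Every fixed sequence that starts from empty sets, with $N$ updates and synchronizations with bounds $U_1,U_2,\dots$, takes expected total time at most $t_uN+\tau\sum_iU_i$. The lower bounds therefore also cover structures that postpone work until a synchronization. Their constants depend only on $F$ and on the constants in $w=\Theta(L)$.

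\subsection{Information transfer across time scales}
To \emph{toggle} a key is to insert it if it is absent and to delete it otherwise. An extra bit array lets us do this with $O(1)$ additional probes.

Both lower bounds use the following random sequence. We insert a uniformly random subset of $[n]$ into both replicas and then perform $n$ \emph{steps}. Each step toggles a uniformly random key of $[n]$ in both replicas, and may then run some \emph{tests}. A test is a list of operations with its own independent randomness that leaves the sets unchanged.

An \emph{$a$-block} is an aligned interval of $2^a$ steps. Consider a probe to a word that was last written in an earlier step. It has \emph{level} $a$ if the smallest block containing both steps is an $a$-block. Let $\mu_a$ be the expected number of probes of level $a$, divided by $n$. Then $\sum_a\mu_a$ is at most the expected total time divided by $n$. The next lemma is the information transfer argument of P\u{a}tra\c{s}cu and Demaine \cite{pd}.

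\begin{lemma}[Information transfer]\label{lem:transfer}
Let $\kappa\ge1$ and $j+\kappa\le L$, and suppose that a test is run at the end of each $(j+\kappa)$-block. Call a $j$-block a \emph{window} if it is not the last one in its $(j+\kappa)$-block. Suppose that, for every window, the output of the test ending that block has entropy at least $\sigma$ given all randomness except the $2^j$ random keys of the window's steps. Then
\[
\sigma\le1+(4w+2)\,2^j\sum_{a=j+1}^{j+\kappa}\mu_a .
\]
\end{lemma}

\begin{proof}
List the words that are probed after the window, within its $(j+\kappa)$-block, at a time when their last write lies in the window. Record their addresses and their contents at the end of the window. A self-delimiting encoding uses $2w+1$ bits per word and one further bit.

This list and the remaining randomness determine the output. We simulate up to the start of the window, skip the window, and resume. A probed word has either been written since we resumed, or is listed, or is unchanged since the start of the window.

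Each listed word accounts for a distinct probe with level in $(j,j+\kappa]$. There are at least $n2^{-j-1}$ windows, and averaging over them gives the bound.
\end{proof}

\subsection{One table requires logarithmic update time}
A one-way table must serve a receiver who has missed any one window. The updates of every window must therefore be passed on in full.

\begin{theorem}[Update time of one-way tables]\label{thm:one}
Suppose that a cell-probe structure with costs $(t_u,\tau)$ maintains $A$ and answers a request $U$ with a string, which may depend on the history. Suppose that for each fixed $B$ with $|A\triangle B|\le U$, the string, $B$ and $\omega$ determine $A$ with probability at least $2/3$. Then $t_u=\Omega(\log n/\log2\tau)$.
\end{theorem}

\begin{proof}
Let $\kappa$ be chosen below. For each of the $m=\lfloor L/(3\kappa)\rfloor$ positive multiples $j\le L/3$ of $\kappa$, request a table for $U=2^j$ at the end of every $(j+\kappa)$-block. These tests cost at most $m\tau2^{-\kappa}$ per step.

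Fix a window, and let $B$ be the set that would result if its toggles were omitted. The remaining randomness determines $B$ and is independent of $A\triangle B$. The $U\le n^{1/3}$ toggled keys are distinct with probability $1-o(1)$, and in that case they form a uniform $U$-subset. By Fano's inequality, the table has conditional entropy at least $(2/3-o(1))\log\binom nU-2\ge UL/3$.

Lemma~\ref{lem:transfer} gives $\sum_{a=j+1}^{j+\kappa}\mu_a\ge c$ for a constant $c\in(0,1)$. These ranges of levels are disjoint, so $cm\le O(t_u)+m\tau2^{-\kappa}$. Taking $\kappa=\lceil\log(2\tau/c)\rceil$ gives $t_u=\Omega(m)$. If $m=0$, the claim follows from $t_u\ge1$.
\end{proof}

For $\tau\le n$, the bound is attained by keeping one IBLT for each power of $2\tau$. The theorem applies to the second-round table of a self-sizing protocol, provided that it serves every difference up to the requested capacity. It also applies to a prefix of a rateless stream. Hence the $O(\log n)$ update time of a cached rateless IBLT \cite{riblt} cannot be improved while prefixes are returned in linear time.

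\section{Two tables with square-root update time}\label{sec:two}
We now let Bob send a short table that locates the differences, after which Alice sends the keys at those locations. The Parity Bitmap Sketch \cite{pbs} also locates first and fetches afterwards. The new task is to keep both messages ready for every $U$. We do this by sharing each full-precision table among $\Theta(\sqrt L)$ capacities and by updating the short tables in packed form.

We use one published fact about IBLTs \cite[Theorem~1]{gm}. With three hash functions, $3m$ cells and at most $m$ keys, peeling lists all keys in $O(m)$ time, except with probability $O(1/m)$. We accumulate cells by XOR, use checksums of $O(L)$ bits to make false acceptances negligible, and stop peeling after $O(m)$ steps.

\begin{theorem}[Two phases on the word RAM]\label{thm:two}
There is a two-phase protocol with error probability $2^{-\Omega(\sqrt{\log n})}$ that has a word-RAM implementation with costs $(O(\sqrt{\log n}),O(1))$. It uses $O(n)$ words of space and $o(n)$ preprocessing time. The first message has $O(U\sqrt{\log n}+\log n)$ bits, and the second has $O(U)$ words.
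\end{theorem}

\subsection{The protocol and its error probability}
Let $p=\lfloor\gamma_0\sqrt L\rfloor$ for a small constant $\gamma_0$, and let $g(x)$ be an ideal hash of $L+1+5p$ bits. Given $U$, let $b\ge0$ be the least integer with $p2^b\ge U$, and put $b_0=p\lfloor b/p\rfloor$. The \emph{bucket} of $x$ is the first $b$ bits of $g(x)$. Its \emph{location} is the first $b_0+5p$ bits, and its \emph{item} is the last $5p$ bits of its location.

Fix a parity-check matrix of an extended BCH code of length $2^{5p}$ that corrects $6p$ errors. It has $O(p^2)$ rows and one column per item. The \emph{syndrome} of a bucket is the XOR of the columns of the items of its keys.
\begin{enumerate}
\item Bob sends the syndromes of his $2^b$ buckets. Alice adds her own and decodes each result to at most $6p$ locations, skipping the buckets that do not decode.
\item Alice sends each decoded location with the XOR of her keys at that location. She also sends an IBLT of $A$ with $3\cdot2^{b_0}$ cells and independent hashes. Bob adds the XOR of his own keys at each location and obtains a candidate key. Let $G$ be the set of candidates, counted modulo two. Bob forms the IBLT of $A\triangle B\triangle G$, peels it, and adds $G$ back.
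\end{enumerate}

\begin{lemma}[Small residual]\label{lem:residual}
If $d\le U$, the protocol errs with probability $O(2^{-p})$.
\end{lemma}

\begin{proof}
A bucket with at most $6p$ differing keys decodes to exactly the locations that hold an odd number of them. A location with one differing key yields that key. A location with $k\ge2$ of them contributes at most $k+1\le3\binom k2$ keys to $A\triangle B\triangle G$. Since $b<b_0+p$, these contributions have expected total at most
\[
3\tbinom U2\,2^{-b_0-5p}\le2p^22^{b_0-3p}.
\]
A bucket with $k>6p$ differing keys contributes at most $2k$. A given differing key shares its bucket with at least $6p$ others with probability at most $(e/6)^{6p}\le2^{-6p}$. These buckets therefore contribute at most $2U2^{-6p}\le2p2^{b_0-5p}$ in expectation.

Thus $\E|A\triangle B\triangle G|\le2^{b_0-2p}$ for large $n$. Except with probability $2^{-p}$, the residual has at most $2^{b_0-p}$ keys. It is then empty if $b_0=0$. Otherwise $b_0\ge p$, and peeling fails with probability $O(2^{-b_0})=O(2^{-p})$.
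\end{proof}

\subsection{Maintaining all capacities at once}
\begin{proof}[Proof of Theorem~\ref{thm:two}]
For each of the $O(L/p)$ multiples $b_0\le L+1$ of $p$, a replica keeps three structures. The first is the IBLT. The second is a dictionary of the locations whose XOR is nonzero. Both take expected amortized time $O(1)$ per update.

The third is a forest whose nodes are the binary strings of lengths $b_0,\dots,b_0+p-1$, omitting lengths above $L+1$. Each node stores a syndrome and a buffer of fewer than $p$ items. An update appends its item to the buffer of the appropriate root. When a buffer reaches $p$ or more items, we \emph{flush} exactly $p$ of them. We add their columns to the node's syndrome and distribute them to the two children by the next hash bit. At a leaf, we discard them after adding their columns. A child now has fewer than $2p$ items and is flushed if necessary.

Buffers and syndromes have $O(p^2)$ bits. For small $\gamma_0$, lookup tables of size at most $\sqrt n$ compute the syndrome of a packed buffer, split a buffer by a given bit, and decode a syndrome. A flush therefore takes $O(1)$ time. It handles $p$ items, and each item takes part in at most $p$ flushes. The amortized cost is $O(1)$ per forest, and $O(L/p)=O(\sqrt L)$ in total.

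The true syndrome of a bucket is its stored syndrome plus the columns of its items that are waiting in that node or in an ancestor. For $b\ge1$, we obtain all $2^b$ syndromes by scanning the $O(p2^b)=O(U)$ items in nodes of length at most $b$. For $b=0$, one lookup suffices. Decoding returns $O(U)$ locations, and each needs one dictionary lookup per party. The IBLT has $O(U)$ cells. Synchronization thus takes expected time $O(U)$, and the messages have the stated lengths. The sizes of all three structures sum geometrically over $b_0$, apart from $O(1)$ dictionaries of size $O(n)$.
\end{proof}

\subsection{Self-sizing in three messages}
The random-sign counts of a table with $M$ cells give an estimator $\widehat d\ge0$ with mean $d$ and variance $2d(d-1)/(M-1)$ \cite[Proposition~4.1]{wu-sign}. They take $O(1)$ time to update. Bob's reply, which would otherwise carry only the requested capacity, can carry the first table as well.

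\begin{corollary}[Self-sizing without a scan]\label{cor:self}
For every constant $\delta>0$, there is a word-RAM structure with $O(n)$ space and expected amortized update time $O(\sqrt{\log n})$ with which Bob learns $A\triangle B$ with probability at least $1-\delta$. It needs no bound on $d$, uses three messages, and has expected synchronization time and communication $O(d+1)$ words.
\end{corollary}

\begin{proof}
Alice sends her $M=O(1/\delta)$ counts, built with independent hashes. Bob takes the least power of two $U\ge\max(1,2\widehat d)$, capped at $2n$, and sends it with the first table. Alice replies with the second. Chebyshev's inequality gives $\Pr(U<d)\le8/(M-1)$, and $\E U\le4d+1$. Even when $U<d$, the run takes expected time $O(U+d)$.
\end{proof}

\section{The lower bound for every number of phases}\label{sec:lower}
The proof of Theorem~\ref{thm:one} fails for interactive protocols. A later table is chosen after the differences have been located, and it may say almost nothing about a typical recent update. We therefore examine many runs of the protocol on the same set. If the sender knew little about the difference, a moderate number of runs covers nearly everything that the sender might have said. The data structure has to be prepared for all of them.

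\begin{theorem}[Update time of $r$-phase protocols]\label{thm:lower}
For every $r\ge1$, every cell-probe implementation with costs $(t_u,\tau)$ of an $r$-phase protocol in the sense of Definition~\ref{def:protocol} satisfies
\[
t_u=\Omega\Bigl(3^{-r}\Bigl(\frac{\log n}{\log(\tau\log n)}\Bigr)^{1/r}\Bigr).
\]
\end{theorem}

The protocol need not be linear, and its messages may have any length.

\subsection{Knowledge at a given resolution}
Identify subsets of $[n]$ with vectors in $\mathbb F_2^n$, and keys with unit vectors. Fix $U$ and an integer $\ell\ge1$. Draw independent uniform keys $\lambda_m(v)\in[n]$ for $m\in[U]$ and $v\in[2^\ell]$. We regard these as $U$ lists of $2^\ell$ candidates. For an index vector $J\in[2^\ell]^U$, write $\lambda(J)=\sum_m\lambda_m(J_m)$. Choose $J$ and $X\in\mathbb F_2^n$ uniformly and independently. Alice holds $X$, and Bob holds $Y=X+\lambda(J)$. The lists are used only in the analysis.

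For a function $\pi=\pi(X,Y)$ of the two sets and $\omega$, such as a prefix of the transcript, define
\[
\alpha(\ell)=\frac{H(\pi\mid X,\lambda,\omega)}{U\ell},\qquad
\beta(\ell)=\frac{H(\pi\mid Y,\lambda,\omega)}{U\ell}.
\]
These are the fractions of the entropy of $J$ that $\pi$ reveals to Alice and to Bob. We call them the parties' \emph{knowledge} at resolution $\ell$.

A \emph{batch} of size $Q$ consists of independent uniform index vectors $\bJ=(J^1,\dots,J^Q)$ for the same lists. Its keys are $\bE=(\lambda_m(J^i_m))_{i,m}$, and its outputs are
\[
\Pi=(\pi^1,\dots,\pi^Q),\qquad\pi^i=\pi(X,X+\lambda(J^i)).
\]
Let $W$ be the sum of $U$ further independent uniform keys. The \emph{sensitivity} of the batch is
\[
\sigma=H(\Pi\mid X+W,\bE,\omega).
\]
It measures how much the batch reveals about $U$ unrelated updates.

\begin{lemma}[Batch lemma]\label{lem:batch}
Let $1\le q\le\ell$, and let $\sigma$ be the sensitivity of a batch of size $4^q$ at resolution $\ell$. Then
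\[
\max\{\alpha(\ell),\beta(\ell)\}\le3\alpha(q)+\frac4q+\frac{5q}\ell+\frac\sigma{U\ell}.
\]
The same holds with the roles of Alice and Bob exchanged.
\end{lemma}

\begin{proof}[Proof sketch]
Suppose that Alice knows little at resolution $q$. We couple the run with about $U2^q$ random keys that are independent of $(X,\pi)$ but contain most of the difference. Let $Z$ be $X$ with these keys toggled. By the coupling, $\pi$ is hardly more uncertain given $Y$ than given $Z$. Given $Z$, the set $X$ has at most $U2^q\ell$ bits of entropy, so after $4^q$ independent runs a further run adds little information about $X$. Nearly all that Bob learns from $\pi$ is then already contained in the batch, and the sensitivity bounds that amount. The full proof is in Appendix~\ref{app:batch}.
\end{proof}

\subsection{From knowledge to update time}
Information transfer bounds the sensitivity of a batch of size $4^q$ by about $Uqt_u$. The batch lemma then shows that a phase can raise the resolution only by a factor of about $t_u$.

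\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For a large constant $C$, put
\[
\ell_0=\lceil C3^r\log(\tau L)\rceil,\qquad\Gamma=\lceil C3^rt_u\rceil,\qquad\ell_t=\Gamma^t\ell_0 .
\]
It suffices to prove $\ell_r>L/6$, since taking $r$-th roots then gives the theorem. Suppose that $\ell_r\le L/6$.

\emph{The tests.} For every $t\in[r]$ and every integer $1\le j\le L/6$, we run the following test at the end of each $(j+3\ell_{t-1})$-block. Put $U=2^j$. Draw fresh lists at resolution $\ell_t$ and a fresh batch of size $4^{\ell_{t-1}}$. For each run of the batch, toggle its $U$ keys in the replica of the listener of phase $t$, synchronize with bound $U$, and toggle the keys back. The output of the test is the list of transcripts.

Since $2^{\ell_0}\ge r\tau L$, all tests together cost $O(rL(\tau+t_u)2^{-\ell_0})=O(t_u)$ per step. Hence $\sum_a\mu_a=O(t_u)$. Here and below, the implicit constants do not depend on $C$ or $r$.

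\emph{Sensitivity is small on average.} Let $\sigma_t(j)$ be the sensitivity of this batch, with $\pi$ the transcript of the first $t$ phases. Consider a window of $2^j$ steps in the block that the test ends. Let $W$ be the sum of its toggles, and let $X$ be the common set at the time of the test. The remaining randomness determines $(X+W,\bE,\omega)$ and is independent of $W$. Also, $X+W$ is uniform and independent of $(W,\bE,\omega)$.

The transcripts are functions of $(X,\bE,\omega)$. This is where we use that the messages do not depend on the history. Their entropy given the remaining randomness is therefore at least $\sigma_t(j)$. We apply Lemma~\ref{lem:transfer} with $\kappa=3\ell_{t-1}$ and average over $j$. Each level is counted at most $\kappa$ times and $w=O(L)$, so
\begin{equation}
\frac1{\lfloor L/6\rfloor}\sum_j\frac{\sigma_t(j)}{2^j}=O(\ell_{t-1}t_u).\label{eq:average}
\end{equation}

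\emph{Knowledge stays small.} Let $\delta_t(j)$ be the larger of the two parties' knowledge at resolution $\ell_t$ after $t$ phases, with $U=2^j$. Thus $\delta_0(j)=0$. Given the sender's set, $\omega$ and the earlier phases, the listener's bits determine phase $t$. They have entropy at most $FU+1$. At the end of phase $t$, the sender's knowledge at resolution $\ell_{t-1}$ is therefore at most $\delta_{t-1}(j)+(F+1)/\ell_{t-1}$. Lemma~\ref{lem:batch} with $q=\ell_{t-1}$ and $\ell=\ell_t$ gives
\[
\delta_t(j)\le3\delta_{t-1}(j)+\frac{3F+7}{\ell_0}+\frac5\Gamma+\frac{\sigma_t(j)}{2^j\ell_t}.
\]
By \eqref{eq:average}, the averages over $j$ satisfy $\bar\delta_t\le3\bar\delta_{t-1}+O(3^{-r}/C)$. Hence $\bar\delta_r=O(1/C)$, which is less than $1/2$ for large $C$.

\emph{Correctness requires large knowledge.} At resolution $\ell_r$, the lists contain $2^{j+\ell_r}\le n^{1/3}$ keys. They are distinct with probability $1-o(1)$, and then $X+Y$ and $\lambda$ determine $J$. From its own set, $\lambda$, $\omega$ and the transcript, the designated party thus recovers $J$ with probability at least $0.6$. Fano's inequality gives $\delta_r(j)\ge0.6-1/(2^j\ell_r)>1/2$ for every $j$, a contradiction.
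\end{proof}

\begin{corollary}[The price of constant update time]
Suppose that an implementation of an $r$-phase protocol has $t_u=O(1)$. If $r=O(1)$, then $\tau=n^{\Omega(1)}$. If $\tau=(\log n)^{O(1)}$, then $r=\Omega(\sqrt{\log\log n})$.
\end{corollary}

\section{A matching structure for every fixed number of phases}\label{sec:upper}
The lower bound suggests a protocol in which each phase multiplies the number of known hash bits per difference by a fixed factor. We now construct one.

\begin{theorem}[Optimal cell-probe update time]\label{thm:upper}
Fix $r\ge1$. There is a constant $c$ such that the following holds for $\log^cn\le\tau\le n$ and $w\ge c\log n$. Some $r$-phase protocol with error $o(1)$ and $O(U)$ words of communication has a cell-probe implementation with polynomial space and costs $(t_u,\tau)$, where
\[
t_u=O\bigl((\log n/\log\tau)^{1/r}\bigr).
\]
By Theorem~\ref{thm:lower}, this is optimal among $r$-phase protocols up to a constant factor.
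\end{theorem}

\subsection{The protocol}\label{sec:rprotocol}
Let $s$ be an integer equal to a small constant multiple of $\log\tau$, with $s\ge\log L$. Put $\gamma=\max\{2,\lceil(L/s)^{1/r}\rceil\}$ and $s_t=\gamma^{t-1}s$. Then $s_{r+1}=\Theta(L)$. Write $\lfloor i\rfloor_t$ for $i$ rounded down to a multiple of $s_t$. Let $h(x)$ consist of $L+1+6s_r$ ideal hash bits followed by $x$. Define
\[
\rho_t(i)=\lfloor i\rfloor_{t+1}+3s_{t+1}\quad(t<r),\qquad\rho_r(i)=|h(x)| .
\]
For a set $S$, let $v_a(S)\in\mathbb F_2^{2^a}$ record the parity of the number of keys of $S$ under each $a$-bit prefix of $h$.

For $U=2^j$, put $a_t=\rho_t(j)$, $c_1=U$, and $c_t=2^{\lfloor j\rfloor_t}$ for $t\ge2$. The parties alternate, and the listener of phase $t$ learns $v_{a_t}(A\triangle B)$. In that phase, the sender transmits the following for its own set $S$.
\begin{enumerate}
\item The syndrome of $v_{a_t}(S)$ under a fixed linear code that corrects $c_t$ errors, and a random linear checksum of this vector with $O(L)$ bits.
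\item For $t\ge2$, each prefix $u$ in the support of $v_{a_{t-1}}(A\triangle B)$, with the XOR of bits $a_{t-1}+1,\dots,a_t$ of $h(x)$ over the keys $x\in S$ under $u$.
\end{enumerate}
By the Gilbert--Varshamov bound, a linear code of length $2^a$ correcting $k\le2^a$ errors needs only $O(k(a-\log k+1))$ syndrome bits. The syndrome here thus has $O(c_ts_{t+1})$ bits.

The listener adds its own values and extends each $u$ by the resulting XOR. This gives a guess for $v_{a_t}(A\triangle B)$, which the listener corrects with the syndrome. For $t=1$, the guess is zero. The protocol aborts if the corrected vector fails the checksum or has weight above $U$. The final vector identifies $A\triangle B$.

\begin{lemma}[Correctness]\label{lem:rcorrect}
If $d\le U$, the protocol errs with probability $O(2^{-s})$.
\end{lemma}

\begin{proof}
Phase 1 is always correct, since $c_1\ge d$. If phase $t-1$ is correct, errors in the next guess come only from $a_{t-1}$-bit prefixes with $k\ge2$ differing keys. Each causes at most $3\binom k2$ errors. Since $a_{t-1}>j+2s_t$, their expected number is at most $2U2^{-2s_t}$. Since $c_t>U2^{-s_t}$, Markov's inequality bounds the probability of more than $c_t$ errors by $2^{1-s_t}$.
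\end{proof}

\subsection{The implementation}
\begin{proof}[Proof sketch of Theorem~\ref{thm:upper}]
Phase $t$ needs tables only at the $O(L/s_t)$ sizes $2^i$ with $s_t$ dividing $i$. Each takes $O(s_{t+1})$ bits from each update. We refresh these tables in batches, from compressed records kept for phase $t+1$. The cost is $O(Ls_{t+1}/(s_tw))=O(\gamma)$ probes per update. At a synchronization, we bring each requested entry up to date by searching the coarsest records for the pending updates that affect it. This takes $2^{O(s)}$ expected probes per entry. The full proof is in Appendix~\ref{app:structure}.
\end{proof}

\section{Related work}\label{sec:related}
\paragraph{Reconciliation with a known bound.}
IBLTs \cite{gm,eguv} have constant update time once the capacity is fixed. Recent work improves their space and reliability \cite{bkw,xyz,stuffed}. Xu et al.\ \cite{xyz} also prove space lower bounds for sketches with a fixed capacity and predetermined write locations. Our lower bounds allow arbitrary memory access and arise from having to serve every capacity.

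\paragraph{Reconciliation with an unknown difference.}
Strata estimators \cite{eguv} and self-sizing IBLTs \cite{wu-measure,wu-sign} determine the capacity before the main table is built. Rateless IBLTs \cite{riblt} spend $O(\log m)$ time per key on a prefix of $m$ cells. Partition trees \cite{mt} and range-based methods \cite{meyer} use logarithmic update time and a number of rounds that grows with the input. The Parity Bitmap Sketch \cite{pbs} is the closest precursor of the protocol in Section~\ref{sec:two}. It locates differences with BCH syndromes and then fetches XOR sums, for one estimated value of $d$. Two-round adaptive sparse recovery \cite{ipw} has a similar outline. Correcting the residual of one sketch with another appears in \cite{bkw}.

\paragraph{Buffered updates.}
Our forest is a buffer tree \cite{arge} with the word packing that Chan and P\u{a}tra\c{s}cu used to count inversions in $O(n\sqrt{\log n})$ time \cite{cp}. Alman and Yu \cite{ay} use batching to speed up turnstile sketches. The search through short prefixes in Appendix~\ref{app:structure} follows ideas from external-memory hashing \cite{ip,cfs}.

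\paragraph{Lower-bound methods.}
Information transfer is due to P\u{a}tra\c{s}cu and Demaine \cite{pd}, and Theorem~\ref{thm:one} is a direct application. Larsen, Nelson and Nguyen \cite{lnn} bound the update time of nonadaptive turnstile algorithms. The coupling in the batch lemma comes from the spread lemma \cite{alwz,fknp}, in the forms based on entropy \cite{tao} and on posterior resampling \cite{mnsz}. To our knowledge, its use to replace an adaptive message by a batch of independent runs is new.

\section{Discussion and conclusion}\label{sec:conclusion}
Estimating the difference size takes constant time per update, but being ready to act on the estimate does not. With linear synchronization time, one table costs $\Theta(\log n)$ per update. A second table lowers this to $O(\sqrt{\log n})$ and adds no message to a self-sizing exchange. For protocols defined on the current sets and large enough polylogarithmic overhead, each fixed number of phases has its own optimal cell-probe exponent $1/r$. The results are asymptotic, and we have not evaluated the constants experimentally.

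Three cases remain open. First, Theorem~\ref{thm:lower} does not cover messages that depend on the update history, although Theorem~\ref{thm:one} does. Second, it gives no superconstant bound for protocols with many phases, such as a level-by-level tree descent. Third, Theorem~\ref{thm:upper} relies on free local computation and on polylogarithmic $\tau$. We do not know whether any word-RAM structure with near-linear synchronization time has update time $o(\sqrt{\log n})$. For two phases, the gap is a factor of $\sqrt{\log\log n}$.

\appendix
\section{Proof of Lemma~\ref{lem:batch} (batch lemma)}\label{app:batch}
Put $Q=4^q$. Unless stated otherwise, all entropies in this section are conditioned on $(\lambda,\omega)$, with lists at resolution $\ell$.

\paragraph{The coupling.}
Draw a $U\times2^q$ array $V^*$ of independent uniform indices in $[2^\ell]$, and a uniform $P\in[2^q]^U$. Put $J^0_m=V^*_{m,P_m}$ and $\pi=\pi(X,X+\lambda(J^0))$. Let $V$ be $V^*$ with the entry at position $P_m$ deleted from each row $m$. Then $X$, $J^0$ and $V$ are independent and uniform. In particular, $V$ is independent of $(X,\pi)$.

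Draw $P'$ from the conditional law of $P$ given $(X,V^*,\pi,\lambda,\omega)$, and put $J_m=V^*_{m,P'_m}$. Replacing $P$ by $P'$ preserves the joint law with these variables. Hence $(X,J)$ is uniform, and $\pi=\pi(X,Y)$ for $Y=X+\lambda(J)$. We may therefore compute $\alpha(\ell)$ and $\beta(\ell)$ from $(X,Y,\pi)$. Draw the batch $\bJ$ independently of all these variables.

Call row $m$ \emph{uncovered} if $P'_m=P_m$. In every other row, $J_m$ is an entry of $V$. Let $\varepsilon$ be the expected fraction of uncovered rows.

\paragraph{Few rows are uncovered.}
In each row of $V^*$, take the set of distinct indices, enlarge it uniformly at random to size $2^q$, and order it at random. Given $J^0_m$, the result is by symmetry a uniform ordered list of $2^q$ distinct indices that contains $J^0_m$. The keys at these indices therefore form lists for the experiment at resolution $q$. These lists are generated from $(\lambda,V^*)$ and independent randomness, so
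\[
H(\pi\mid X,V^*)\le Uq\,\alpha(q).
\]
Since $\pi$ is a function of $(X,V^*,P)$, we have $H(P\mid X,V^*,\pi)\ge Uq(1-\alpha(q))$. The vectors $P$ and $P'$ are conditionally independent given $(X,V^*,\pi)$, so
\[
H(P\mid X,V^*,\pi)\le H(P\mid P')\le U\bigl(1+(1-\varepsilon)q\bigr).
\]
Comparing the two bounds gives
\begin{equation}
\varepsilon\le\alpha(q)+1/q.\label{eq:eps}
\end{equation}
Given $V$, each $J_m$ is described by one of $2^q$ symbols, naming its position in $V$ or declaring the row uncovered. An uncovered row needs $\ell$ further bits. Therefore
\begin{equation}
H(\pi\mid X)=H(\pi\mid X,V)\le H(J\mid V)\le U(q+\varepsilon\ell).\label{eq:alice}
\end{equation}

\paragraph{Replacing Bob's set by an independent perturbation.}
Let $Z$ be $X$ plus the sum of all the keys indexed by $V$. Define a record $R$ row by row. For a covered row, it gives the position of $J_m$ in $V$ and the other $2^q-2$ entries. For an uncovered row, it gives a flag, all $2^q-1$ entries, and $J_m$. Then
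\[
H(R)\le U\bigl(q+(2^q-2)\ell+2\varepsilon\ell\bigr).
\]
The pair $(R,J)$ determines $V$, and $V$ is independent of $(X,\bJ)$. Hence
\[
H(R\mid X,J,\bJ)\ge H(V\mid X,J,\bJ)\ge H(V)-H(J)=U(2^q-2)\ell .
\]
Thus $I(R;X,J,\bJ)\le U(q+2\varepsilon\ell)$. The triple $(\pi,Y,\Pi)$ is a function of $(X,J,\bJ)$. Moreover, $Z$ equals $Y$ plus the sum of the keys indexed in $R$. It follows that
\begin{equation}
H(\pi\mid Y,\Pi)=I(\pi;R\mid Y,\Pi)+H(\pi\mid Y,\Pi,R)\le U(q+2\varepsilon\ell)+H(\pi\mid Z,\Pi).\label{eq:swap}
\end{equation}

\paragraph{One more run adds little.}
Put $\pi^{Q+1}=\pi$. Given $(X,Z)$, the variables $\pi^1,\dots,\pi^{Q+1}$ are independent and identically distributed, with a law that depends only on $X$. The quantities
\[
\eta_i=H(\pi^{i+1}\mid Z,\pi^1,\dots,\pi^i)-H(\pi\mid X),\qquad0\le i\le Q,
\]
are therefore nonincreasing in $i$. Their sum is $I(X;\pi^1,\dots,\pi^{Q+1}\mid Z)\le H(V)\le U2^q\ell$. Hence $\eta_Q\le U\ell2^{-q}$, that is,
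\begin{equation}
H(\pi\mid Z,\Pi)\le H(\pi\mid X)+U\ell2^{-q}.\label{eq:saturate}
\end{equation}

\paragraph{The batch reveals little.}
Given $Y$, the variable $\pi$ is a function of $X$, and $\bJ$ is independent of $(X,Y)$. Thus
\[
I(\pi;\Pi\mid Y)\le I(X;\Pi,\bJ\mid Y)=H(\Pi\mid Y,\bJ).
\]
For each row $m$, let $\zeta_m$ be the least $i$ with $J_m=J^i_m$, or $0$ if there is none. Draw fresh uniform keys $f_m$. Put $e_m=\lambda_m(J_m)$ if $\zeta_m=0$, and $e_m=f_m$ otherwise. Let $W=\sum_me_m$.

Given the indices $(J,\bJ)$, each $e_m$ is either fresh or a list entry that the batch does not use. Averaging over $\lambda$, the $e_m$ are therefore independent uniform keys, independent of $(X,\bE,\omega)$. So $W$ has the joint law required in the definition of $\sigma$. The variables $(Y,\lambda,\bJ,\zeta,f)$ determine $(X+W,\bE)$, and $f$ is independent of $(X,J,\bJ,\lambda,\omega)$. Consequently,
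\begin{equation}
I(\pi;\Pi\mid Y)\le H(\Pi\mid Y,\bJ,f)\le H(\zeta)+\sigma\le U(2q+1)+\sigma.\label{eq:batchinfo}
\end{equation}

\paragraph{Conclusion.}
We have $H(\pi\mid Y)=I(\pi;\Pi\mid Y)+H(\pi\mid Y,\Pi)$. Substituting \eqref{eq:alice}--\eqref{eq:batchinfo} and dividing by $U\ell$ gives
\[
\beta(\ell)\le3\varepsilon+\frac{4q+1}\ell+2^{-q}+\frac\sigma{U\ell}.
\]
By \eqref{eq:alice}, $\alpha(\ell)$ satisfies the same bound. Now apply \eqref{eq:eps} and $2^{-q}\le1/q$. The roles can be exchanged because $(Y,J)$ is also uniform and $X=Y+\lambda(J)$. \qed

\section{Proof of Theorem~\ref{thm:upper} (optimal cell-probe update time)}\label{app:structure}
We implement the protocol of Section~\ref{sec:rprotocol}, whose error is bounded in Lemma~\ref{lem:rcorrect}. Each replica keeps its own copy of the structure. An $i$-block now means an aligned interval of $2^i$ updates of that replica. Levels $i$ range from $0$ to $i_{\max}=L+1+3s_r$. Implicit constants may depend on $r$.

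\subsection{Stored data and update time}
The replica keeps a log of its updates. An array indexed by keys holds the current membership and the time of the last update of each key. The \emph{tag} of an update is the largest $i\le i_{\max}$ such that its key has no earlier update in the same $i$-block. It is computed with $O(1)$ probes and has $O(\log L)=O(s)$ bits. For every $t\in[r]$ and every level $i$ divisible by $s_t$, the replica stores two more objects.

\emph{Records.} Each completed $i$-block has a $(t,i)$-record. This is the multiset of pairs consisting of the first $i+3s_t$ bits of $h(x)$ and the tag, over the updates in the block. We group the pairs by their first $i$ bits and write the group sizes in unary. The record then takes $O(2^is_t)$ bits. Records of the same kind occupy consecutive fields of fixed length.

For $t=1$, we omit repeated pairs and add a pointer to every $L$-th group. A group then has $O(L2^{3s})$ pairs, so it can be retrieved with $2^{O(s)}$ probes.

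\emph{Tables.} The $(t,i)$-table describes the set $S$ at the end of the last completed $(i+s)$-block. It contains:
\begin{itemize}
\item for each $i$-bit prefix, the XOR of bits $i+1,\dots,\rho_t(i)$ of $h(x)$ over the keys under it;
\item the syndromes of $v_{\rho_t(i)}(S)$ for the capacities $2^i,2^{i+1},\dots,2^{i+s-1}$, and its checksum.
\end{itemize}
It has $O(2^{i+s}s_{t+1})$ bits and is a linear function of $v_{\rho_t(i)}(S)$.

For $t<r$, the $(t+1,\lfloor i\rfloor_{t+1})$-records contain prefixes of length exactly $\rho_t(i)$, and $\rho_t(i)\ge i+3s_t$. We therefore read these records to build each $(t,i)$-record and to refresh the $(t,i)$-table. For $t=r$, we read the log. When several blocks end together, we process $t$ in decreasing order.

Each such operation reads and writes $O(1)$ contiguous ranges, with $O(s_{t+1})$ bits per update in its block. The pair $(t,i)$ thus costs $O(s_{t+1}/w+2^{-i})$ amortized probes per update. There are $O(L/s_t)$ levels for each $t$, so the total is
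\[
O(\gamma)=O\bigl((\log n/\log\tau)^{1/r}\bigr).
\]
All the data fits in polynomial space.

\subsection{Synchronization time}
The syndrome and checksum of phase $t$ come from the $(t,\lfloor j\rfloor_t)$-table, since $\rho_t(\lfloor j\rfloor_t)=a_t$. That table omits fewer than $2^sU$ updates, which we read from the log.

For $t\ge2$, put $a=a_{t-1}$. The XOR for a prefix $u$ comes from the $(t,a)$-table, since $s_t$ divides $a$ and $\rho_t(a)\ge a_t$. To bring this entry up to date, it suffices to find the first update since the last refresh of each key under $u$. Its type gives the membership of the key at the refresh, and the array gives its current membership.

The updates since the refresh split into completed blocks at levels $0,s,\dots,a$, with fewer than $2^s$ blocks at each level. We search each of these \emph{root} blocks as follows. In a root of level $i^*$, only updates with tag at least $i^*$ \emph{count}. These are the first updates of their keys in the root, so their keys are distinct. A counted update \emph{witnesses} an $i$-block containing it if its hash agrees with $u$ on the first $\min(a,i+3s)$ bits.

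The $(1,i)$-record shows in $2^{O(s)}$ probes whether a block has a witness. If it does, we search its $2^s$ sub-blocks of level $i-s$. At level $0$, we read the update from the log and compare its hash with $u$. This finds every counted update under $u$.

We bound the cost when $u$ is the prefix of $h(x)$ for a fixed key $x$, conditioning on $h(x)$. Call a block \emph{reached} if it and all its ancestors up to the root have witnesses. A witness of a block also witnesses the smaller blocks containing it. So every reached block contains a reached block of level $0$, and it suffices to count the latter.

Follow the path from the root to such a block. Keep the current witness while it lies in the next block, and otherwise choose a new one. This gives a chain of distinct counted updates that ends at the update in question. Discard the part of the chain before the last member that has key $x$ or agrees with $u$ on all $a$ bits, if there is one.

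The first remaining member agrees with $u$ on at least $i^*$ bits. The expected number of such counted updates is at most $2$. Each later member has a key other than $x$. For some level $i$, it lies in the $(i+s)$-block of its predecessor and agrees with $u$ on $i+3s$ bits. The hashes of distinct keys are independent, so each extension multiplies the expected number of chains by at most
\[
\sum_i2^{i+s}2^{-i-3s}=O(L2^{-2s})\le1/2 .
\]
A root therefore has at most $4$ reached blocks of level $0$ in expectation. There are $O(L2^s)$ roots and $O(L)$ levels, and each reached block causes at most $2^s$ tests. The expected cost for $u$ is $2^{O(s)}$.

Unless a wrong vector has passed a checksum, each requested $u$ is the prefix of $h(x)$ for some $x\in A\triangle B$. Summing over these keys and over both parties gives $U2^{O(s)}$ expected probes. Every synchronization takes polynomial time in the worst case, so checksums of length a sufficiently large multiple of $L$ make the remaining case negligible. Choosing $s$ as a small enough multiple of $\log\tau$ gives synchronization time at most $\tau U$. The hypothesis $\tau\ge\log^cn$ ensures that $s\ge\log L$. \qed

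\end{document}
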